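# Exact speed limit and optimal gaits for a worm of two identical pieces with asymmetric dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds global optima for a one-dimensional worm made of two identical masses with direction-dependent Coulomb friction. The excursion of the body is bounded. The actuator force is any measurable function below a given bound, taken to be at least the backward friction. We obtain in closed form the largest long-run speed of any motion, periodic or not. Exactly one periodic motion attains it, and this motion also uses the least work per unit distance. For a prescribed period, we find the largest average velocity and the least work per unit distance at every attainable positive velocity. These values are optimal among all periodic motions up to an explicit critical period. Beyond it, they are optimal among motions with one extension and one contraction per period. Below the critical period, if the force bound exceeds the backward friction, the fastest motion is asymmetric.

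## I. Introduction

A worm advances by changing its length, because its skin resists backward sliding more than forward sliding. The smallest model of this mechanism has two masses and one actuator [4]. Its response to a prescribed change of shape has been studied by Wagner and Lauga [5] and by Gidoni, Margheri and Rebelo [6]. Choosing the best actuation is harder, since the dynamics switch whenever a mass stops.

Chernousko [2], [3] optimized the parameters of prescribed families of periodic motions, and his work allows unequal masses. Bolotnik, Gubko and Figurina [7] studied periodic motions without backward sliding, which minimize the friction loss per unit distance. Alben [8] gave a related efficiency bound for sliding bodies. Later, Bolotnik and Figurina [9] and Ananievski [10] solved minimum-time problems for a transfer between two states of rest, the latter for a chain of masses that never slide backward.

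The closest work is that of Hyun and Verriest [1], who posed the periodic problem with bounds on both the force and the excursion. They assume that the two half-periods are mirror images, that the magnitude of the force never falls below the backward friction, and that six sliding modes occur in a fixed order. Within this class they derive necessary conditions and a locally optimal control, with the initial velocities as parameters.

Here we remove these three assumptions, optimize the initial state as well, and prove global optimality. The resulting optima lie outside the class of [1] for every period. To our knowledge, the global optimum under both bounds has not been determined before.

We first describe the model and construct two families of periodic motions. Second, we state the problems and their solutions. Third, we prove matching bounds for arbitrary controls. Numerical examples close the paper.

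## II. Modeling

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $a,\ b$ | forward and backward friction ($f_{fw},f_{bw}$ in [1]) |
| $F,\ L$ | bounds on the force ($f_u$ in [1]) and on the excursion |
| $c,\ \theta,\ k$ | $c=b-a,\quad \theta=\frac{b-a}{b+a},\quad k=\frac{F-a}{F+a}$ |
| $x_i,\ w_i,\ d$ | position and velocity of mass $i$, and length $x_2-x_1$ |
| $X,\ V$ | distance per period $T$, and average velocity $X/T$ |
| $W,\ B$ | work and total backward slip per period |
| $r^+,\ r^-$ | positive and negative parts of a number $r$ |

### A. Configuration space

Both masses equal one, and $0<a<b\le F$. A *motion* has Lipschitz velocities which satisfy, almost everywhere (a.e.),

$$\dot w_1=-f+f_1,\qquad \dot w_2=f+f_2,\tag{1}$$

where $f$ is the measurable actuator force.

### B. Friction model

The friction is $f_i=-a$ if $w_i>0$, and $f_i=b$ if $w_i<0$. If $w_i=0$, it may take any value in $[-a,b]$, so a mass can stick. The value at zero velocity plays no role in the sliding modes of [1], so the motions considered there are included.

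### C. Physical constraints

A motion is *admissible* if $|f|\le F$ and its excursion $E=\sup d-\inf d$ is at most $L$. A *gait of period $T$* is an admissible motion for which $w_1,w_2,d$ are $T$-periodic. The period need not be the least one. For a gait,

$$X=\int_0^Tw_1\,dt=\int_0^Tw_2\,dt .$$

A gait is *simple* if one period splits into an interval with $\dot d\ge0$ and an interval with $\dot d\le 0$.

### D. Periodic actuator force

**Symmetric family.** Let $e>0$ and $0\le q\le ke$. Start from $(w_1,w_2)=(0,q)$ and apply Table I. Then repeat it with the masses exchanged and the force reversed. Call the resulting motion $G(q,e)$.

*Table I. One half-period of $G(q,e)$.*

| Phase | $f$ | Duration | $(w_1,w_2)$ at the end |
|---|---|---|---|
| hold | $b$ | $\frac{e-q}{c}$ | $(0,e)$ |
| brake | $-F$ | $\frac{e}{2F}$ | both $\frac{(F-a)e}{2F}$ |
| coast | $0$ | $\frac{(F-a)e-(F+a)q}{2aF}$ | both $\frac{(F+a)q}{2F}$ |
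| launch | $-F$ | $\frac{q}{2F}$ | $(q,0)$ |

This motion is simple and has no backward slip. The sum $w_1+w_2$ rises linearly from $q$ to $e$ and falls linearly back. An extension consists of a launch, a hold and a brake. Hence

$$T=\frac{e-q}{a\theta},\qquad V=\frac{e+q}{4},\qquad E=\Lambda(q,e):=\frac{e^2-q^2}{2c}+\frac{e^2+q^2}{4F}.\tag{2}$$

If $q=0$, a rest of any duration can be inserted. Observe that

$$\Lambda(q,e)\le L\iff e^2\le e_0^2+\mu q^2,\qquad e_0^2=\frac{4cFL}{2F+c},\quad \mu=\frac{2F-c}{2F+c}\in(0,1).\tag{3}$$

The member with no coasting and $E=L$ is $G_*=G(q_*,e_*)$, where

$$q_*=(F-a)h_*,\qquad e_*=(F+a)h_*,\qquad h_*^2=\frac{2cFL}{4aF^2+c(F^2+a^2)}.$$

Its velocity and period are

$$V_*=\frac{Fh_*}{2}=\sqrt{\frac{(b-a)F^3L}{2\,[(3a+b)F^2+(b-a)a^2]}},\qquad T_*=\frac{2h_*}{\theta}.\tag{4}$$

**Asymmetric family.** Given $T$, put

$$h=\frac{\theta T}{2},\qquad X_0=\frac{\theta FT^2}{4},\qquad \chi=\frac{F^2+ab}{F(a+b)} .$$

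We have $\chi\ge1$ because $(F-a)(F-b)\ge0$. For $0\le\delta\le a/F$, Table II defines a cycle of velocities of period $T$, starting from $((F+a)t_+,0)$.

*Table II. The reference cycle.*

| Mode | $f$ | Accelerations | Duration | Velocities at the end |
|---|---|---|---|---|
| $+$ | $F$ | $(-F-a,\,F-a)$ | $t_+=h(1-\delta)$ | $(0,(F-a)t_+)$ |
| $1$ | $b$ | $(0,c)$ | $\tau_1=2h(a+F\delta)/c$ | $(0,(F+a)t_-)$ |
| $-$ | $-F$ | $(F-a,\,-F-a)$ | $t_-=h(1+\delta)$ | $((F-a)t_-,0)$ |
| $2$ | $-b$ | $(c,0)$ | $\tau_2=2h(a-F\delta)/c$ | $((F+a)t_+,0)$ |

Integration shows that the two masses travel

$$A_1(\delta)=X_0(1+\delta^2-2\chi\delta),\qquad A_2(\delta)=X_0(1+\delta^2+2\chi\delta).\tag{5}$$

To make these distances equal, take a part of mode 2 of duration $\zeta\le\tau_2$. On it, apply $f=-F$ for a time $\zeta(F+b)/(2F)$ and then $f=F$ for the remainder. Mass 2 slides back by $B=\zeta^2(F^2-b^2)/(4F)$ and stops again. The sum $w_1+w_2$ is unchanged, so mass 1 gains the same distance.

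We need $B=2\chi\delta X_0$. This is possible exactly when $\delta\le\delta_0$, where $\delta_0\in[0,a/F)$ is the root of

$$2cF(F^2+ab)\,\delta_0=(F^2-b^2)(a-F\delta_0)^2.\tag{6}$$

The result is a simple periodic motion $H_\delta$ with

$$X=X_0(1+\delta^2),\qquad B=2\chi\delta X_0,\qquad E=E_\delta:=\Lambda\big((F-a)t_+,(F+a)t_-\big).\tag{7}$$

The excursion $E_\delta$ increases strictly with $\delta$, and $E_0=L(T/T_*)^2$. For $T\le T_*$, let $\delta_T$ be the largest $\delta\in[0,\delta_0]$ with $E_\delta\le L$. It is found by solving quadratic equations, and it is positive exactly when $F>b$ and $T<T_*$.

### E. Reduced velocities

To treat arbitrary motions, we discard the backward slip while keeping the forward momentum. Define

$$S=(w_1+w_2)^+,\qquad y_i=\min(w_i^+,S),\qquad s=|y_2-y_1|,\qquad \nu=\dot S+2a,$$

and let $Z$ be the closed set of times at which $\min(w_1,w_2)\le0$. Checking the signs of $w_1,w_2$ gives the following facts.

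- We have $y_1+y_2=S$ and $w_1\le y_1+w_2^-$.
- The number $y_2-y_1$ lies between $0$ and $\dot d$.
- Off $Z$ we have $y_i=w_i>0$. On $Z$ we have $s=S$.

Off $Z$, Eqn (1) gives $\nu=0$ and $|\dot s|\le2F$. Where $S>0$, one friction force equals $-a$, so $\nu\in[0,a+b]$. On $\{S=0\}$ we have $\nu=2a$ a.e. Finally, $\dot s=\dot S$ a.e. on $Z$. Therefore, a.e.,

$$0\le\nu\le a+b,\qquad \nu=0\ \text{ off } Z,\qquad |\dot s|\le2F,\qquad \dot S\le\theta\nu.\tag{8}$$

The last inequality holds because $2a\ge 2a\nu/(a+b)$.

## III. Optimization

### A. Performance index

As in [1], [3], the indices are the average velocity and the energy per unit distance. Put

$$W=\int_0^Tf\dot d\,dt,\qquad B=\int_0^T(w_1^-+w_2^-)\,dt .$$

We call $W/X$ the *cost* of a gait with $X>0$. At a fixed period it is a constant multiple of the index $P_u$ of [1]. Since $-f_iw_i=aw_i+(a+b)w_i^-$, the energy balance over a period is

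$$W=2aX+(a+b)B.\tag{9}$$

Thus the cost is at least $2a$, with equality exactly when there is no backward slip. This principle is known [7]. What has to be determined is which velocities are compatible with it, and what higher velocities cost.

### B. Optimal control problem

We consider two problems.

1. Maximize the long-run speed over all admissible motions.
2. For a given period, maximize $V$, and minimize the cost at each attainable $V>0$.

Their solutions, under the standing assumptions of unit masses and $0<a<b\le F$, are as follows.

**Theorem 1 (free period).** *Every admissible motion on $[0,\infty)$ satisfies $x_i(t)\le V_*t+C$ for a constant $C$ depending on the motion. Some admissible motion starting from rest has $x_i(t)/t\to V_*$. The only gait with $V=V_*$, up to translations of time and positions, is $G_*$. It has the least possible cost $2a$.*

**Theorem 2 (long periods).** *Let $T\ge T_*$ and $T_{**}=e_0/(a\theta)$. The largest velocity of a simple gait of period $T$ is*

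$$\widehat V(T,L)=\begin{cases}\sqrt{\dfrac{FL}{2}+\dfrac{(4F^2-c^2)a^2T^2}{16(a+b)^2}}-\dfrac{aFT}{2(a+b)},&T_*\le T\le T_{**},\\[3mm] \dfrac{(a+b)FL}{a(2F+c)\,T},&T\ge T_{**}.\end{cases}\tag{10}$$

*It is attained with $E=L$ and cost $2a$. Every smaller positive velocity is also attained by a simple gait of period $T$ and cost $2a$.*

**Theorem 3 (short periods).** *Let $T\le T_*$. The largest velocity of any gait of period $T$ is*

$$\frac{\theta FT}{4}\,(1+\delta_T^2).$$

*Among all gaits of period $T$ and velocity $V$, the least cost is $2a$ if $0<V\le\theta FT/4$. If $V=\theta FT(1+\delta^2)/4$ with $0\le\delta\le\delta_T$, the least cost is*

$$2a+\frac{2(F^2+ab)}{F}\,\frac{\delta}{1+\delta^2},\tag{11}$$

*and $H_\delta$ attains it.*

### C. Solution to the first problem

The proof has four steps: we bound one stroke, link consecutive strokes, sum the bounds, and examine equality.

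#### STEP 1: One stroke

A *stroke* is an interval $J=[t_0,t_1]$ which meets $Z$ and satisfies $s(t_0)=s(t_1)=0$ and $\int_Js\le L$. Let $t_Z$ be its first point in $Z$. Define

$$q=S(t_Z),\qquad N(t)=\int_{t_0}^t\nu,\qquad R(t)^2=q^2+2\theta\int_{t_0}^tS\nu,\qquad e=R(t_1),$$

with $R\ge0$. We claim that

$$S(t)\le R(t)\le q+\theta N(t)\quad(t_Z\le t\le t_1),\qquad\quad \Lambda(q,e)\le L.\tag{12}$$

Recall that $\nu=0$ before $t_Z$. Integrating $2S\dot S\le2\theta S\nu$ gives $S\le R$. Integrating $\dot S\le\theta\nu$ gives $S\le q+\theta N$. Hence $\int_{t_0}^tS\nu\le qN+\theta N^2/2$, which says that $R\le q+\theta N$.

For the last inequality, add to the distance already used the familiar stopping distance of a double integrator:

$$\sigma(t)=\int_{t_0}^ts+\frac{s(t)^2}{4F}.$$

Since $s(t_Z)=q$ and $|\dot s|\le 2F$, we have $\sigma(t_Z)\ge q^2/(2F)$. Moreover, a.e.,

$$\dot\sigma=\frac{s\,(2F+\dot s)}{2F}\ \ge\ \frac{2F+c}{2F(a+b)}\,S\nu.\tag{13}$$

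Off $Z$, the right side vanishes and the left side is nonnegative. On $Z$, we have $s=S$, and $\nu\le a+b$ gives

$$2F+\dot s=2(F-a)+\nu\ge\frac{2F+c}{a+b}\,\nu .$$

Integrating (13) from $t_Z$ proves the claim:

$$L\ge\sigma(t_1)\ge\frac{q^2}{2F}+\frac{2F+c}{4Fc}(e^2-q^2)=\Lambda(q,e).$$

#### STEP 2: Consecutive strokes

Call the closure of a bounded component of $\{s>0\}$ a *proper stroke* if it meets $Z$. It is a stroke, because $d$ is monotone on it and $s\le|\dot d|$. There are countably many proper strokes, and we index them by $j$. If all components are bounded, then $S\nu=0$ a.e. outside the proper strokes.

Assume that all components are bounded and have zeros of $s$ as endpoints. Suppose that $q_j>0$ and that $Z$ has a point before stroke $j$. Let $t'$ be the last such point. The interval $(t',t_Z)$ misses $Z$ and contains the zero $t_0$ of $s$. Therefore

$$S(t')-q_j=2a(t_Z-t'),\qquad S(t')+q_j\le2F(t_Z-t').$$

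These relations give $q_j\le kS(t')$. In particular $s(t')=S(t')>0$, so $t'$ is the last point of $Z$ in an earlier proper stroke, which we denote by $\pi(j)$. By (12),

$$q_j\le k\,e_{\pi(j)}.\tag{14}$$

The map $\pi$ is injective, since $t_Z$ is the first point of $Z$ after $t'$.

For a gait, $s$ has a zero in every period, so (14) holds whenever $q_j>0$. We count strokes modulo $T$. Periodicity gives $\int_0^T\nu=2aT$ and $\int_0^TS\nu=2a\int_0^TS\ge4aX$. With (12), we obtain

$$\sum_j(e_j-q_j)\le2a\theta T,\qquad \sum_j(e_j^2-q_j^2)\ge8a\theta X.\tag{15}$$

#### STEP 3: The speed limit

Consider an admissible motion on $[0,\infty)$. Suppose first that $s>0$ on a half-line. There $s$ is integrable and Lipschitz, so $s\to0$. Since $S=s$ on $Z$ and $\dot S=-2a$ off $Z$, also $S\to0$. The bound of Theorem 1 follows in this case.

Otherwise $s$ has arbitrarily large zeros, and we shift time so that $s(0)=0$. At most one proper stroke has $q_j>0$ and no predecessor. Call it exceptional. Put $\varepsilon_j=(e_j^2-e_*^2)^+$. Since $e_*^2=e_0^2+\mu k^2e_*^2$, Eqns (3), (12) and (14) give

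$$\varepsilon_j=0\ \text{ if } q_j=0,\qquad \varepsilon_j\le\mu k^2\,\varepsilon_{\pi(j)}\ \text{ if $\pi(j)$ is defined}.$$

The numbers $q_j$, and hence $e_j$, are bounded on bounded time intervals. So the chain of predecessors of a stroke with $\varepsilon_j>0$ is finite, and it must end at the exceptional stroke. By injectivity there is only one such chain, and $\varepsilon_j$ decays geometrically along it.

It follows that the $e_j$ are bounded and that $\sum_j(e_j-e_*)^+<\infty$. Using (14) and $e_*+q_*=4V_*$, we conclude that

$$\sum_j e_j\,(e_j+q_j-4V_*)^+<\infty .$$

For $t\ge t_Z$ in stroke $j$, Eqn (12) gives

$$\int_{t_0}^t(S-2V_*)\nu\le\frac{(R-q_j)(R+q_j-4V_*)}{2\theta}\le\frac{e_j(e_j+q_j-4V_*)^+}{2\theta}.$$

At all other times the integrand is nonpositive a.e. Hence

$$\int_0^t(S-2V_*)\nu=2a\int_0^t(S-2V_*)+\Big[\tfrac12(S-2V_*)^2\Big]_0^t$$

is bounded above uniformly in $t$. Since $\dot x_1+\dot x_2\le S$ and $d$ is bounded, $x_i(t)\le V_*t+C$.

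#### STEP 4: Attainment and uniqueness

Starting from rest, alternate the two directions and use holds from $q_n$ to $e_n$, where

$$q_1=0,\qquad e_n^2=e_0^2+\mu q_n^2,\qquad q_{n+1}=ke_n .$$

Join consecutive holds by a brake and a launch. Each extension and each contraction has length $L$, and $e_n$ increases to $e_*$. The half-cycles converge to those of $G_*$, so $x_i(t)/t\to V_*$.

Now take any gait. The number $\bar e=\sup_j e_j$ is finite and satisfies $\bar e^2\le e_0^2+\mu k^2\bar e^2$. Thus $e_j\le e_*$ and $q_j\le q_*$ for all $j$. If $V=V_*$, then (15) forces $(q_j,e_j)=(q_*,e_*)$ for some $j$. By (14) and (3), the same holds for all its predecessors.

On each of these strokes, $\int s=L$ and the estimates for $\sigma$ in STEP 1 are equalities. Before $t_Z$, the function $s$ rises at rate $2F$. After $t_Z$, equality in (13) means that $\nu=a+b$ on $Z$ and $\dot s=-2F$ off $Z$. Then $S-s$ is nondecreasing, so the stroke never returns to $Z$ after leaving it. It therefore consists of one launch, one hold and one brake. Also, $\int s=L\ge\int|\dot d|$ forces $s=|\dot d|$, and so $w_i=y_i$ on the stroke.

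Each such stroke begins and ends with $S=(F^2-a^2)h_*/F$. Between a stroke and its predecessor, $S$ decreases strictly, so there is no gap between them. Their directions alternate because $E\le L$. The gait thus coincides with $G_*$ on a half-line, and everywhere by periodicity. Its cost is $2a$ by (9). This proves Theorem 1. ∎

### D. Solution to the second problem

We treat long periods first. For short periods we use the force bound and the excursion bound in turn. The last step collects the minimal costs.

#### STEP 1: Long periods

Take a simple gait. Its two intervals of monotonicity are strokes, unless one misses $Z$, in which case we set $q=e=0$ for it. The derivation of (15) applies to these two intervals.

Write $Y=e^2-q^2$. The inequality $\Lambda(q,e)\le L$ is equivalent to $Y\le e_0^2$ and $q\le \tilde q(Y)$, where

$$\tilde q(Y)^2=2FL-\Big(\frac Fc+\frac12\Big)Y,\qquad \tilde e(Y)^2=\tilde q(Y)^2+Y=2FL-\Big(\frac Fc-\frac12\Big)Y.$$

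Since $\sqrt{q^2+Y}-q$ is nonincreasing in $q$, we have

$$e-q\ge D(Y):=\tilde e(Y)-\tilde q(Y).$$

For $0\le Y<e_0^2$ we have $0<\tilde q\le\tilde e$, and so

$$D'=\frac{F/c+1/2}{2\tilde q}-\frac{F/c-1/2}{2\tilde e}>0,\qquad D''=\frac{(F/c+1/2)^2}{4\tilde q^3}-\frac{(F/c-1/2)^2}{4\tilde e^3}>0.$$

Thus $D$ is increasing and convex, with $D(0)=0$ and $D(e_0^2)=e_0$. By (15) and convexity, the mean $\bar Y$ of the two values of $Y$ satisfies $D(\bar Y)\le a\theta T$ and $\bar Y\ge4a\theta X$. Therefore

$$X\le\frac{Y_T}{4a\theta},\qquad\text{where}\quad D(Y_T)=\min(a\theta T,e_0).\tag{16}$$

Set $q=\tilde q(Y_T)$ and $e=\tilde e(Y_T)$. At $T=T_*$ this pair is $(q_*,e_*)$. As $T$ grows, $q$ does not increase and $e-q$ does not decrease, so $q\le ke$. By (2), the gait $G(q,e)$ attains (16), with a rest inserted if $T>T_{**}$. It has $E=L$ and no backward slip.

For $T\le T_{**}$, substituting $e-q=a\theta T$ and $e+q=4V$ into $\Lambda(q,e)=L$ gives

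$$\frac{2V^2}{F}+\frac{2a\theta TV}{c}+\frac{(a\theta T)^2}{8F}=L .$$

Its positive root is the first line of (10). For $T\ge T_{**}$ we have $Y_T=e_0^2$, which gives the second line.

#### STEP 2: Short periods and the force bound

Let $T\le T_*$, and take any gait with $X=X_0(1+\delta^2)$ and $\delta>0$. We show that

$$\delta\le\delta_0,\qquad B\ge2\chi\delta X_0.\tag{17}$$

As is usual for relaxed controls, we write the motion as a mixture of finitely many modes. Partition $Z$ into periodic measurable sets $Z_1,Z_2$, with $w_i\le0$ on $Z_i$. Put $\lambda_i=\nu/(a+b)$ on $Z_i$, and $\lambda_i=0$ elsewhere. There are measurable $\lambda_\pm\ge0$ such that $\lambda_1+\lambda_2+\lambda_++\lambda_-=1$ and

$$(\dot y_1,\dot y_2)=\lambda_1(0,c)+\lambda_2(c,0)+\lambda_+(-F-a,F-a)+\lambda_-(F-a,-F-a).\tag{18}$$

Indeed, off $Z$ take $\lambda_\pm=(1\pm f/F)/2$. On $Z_1$, the left side equals $\lambda_1(0,c)+(1-\lambda_1)(0,-2a)$ a.e., and $(0,-2a)$ is a convex combination of the last two vectors. The set $Z_2$ is treated symmetrically.

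Let $\tau_1,\tau_2,t_+,t_-$ be the integrals of the four weights over a period. Exchanging the masses if necessary, assume $\tau_1\ge\tau_2$. These numbers sum to $T$, and (18) integrates to zero. Solving these three linear equations shows that they are the durations of Table II for some parameter $\gamma\in[0,a/F]$ in place of $\delta$.

We first estimate $w_1$ directly. The set $\{w_1>0\}$ has measure at most $T-\tau_1$ per period, and on it $-F-a\le\dot w_1\le F-a$. A component of length $\ell$ contributes at most the triangular area $(F^2-a^2)\ell^2/(4F)$. Hence

$$X\le\Theta(\gamma):=\frac{(F^2-a^2)(T-\tau_1)^2}{4F}=\frac{(F^2-a^2)\,h^2\,(b-F\gamma)^2}{Fc^2}.\tag{19}$$

The function $\Theta$ decreases strictly on $[0,a/F]$. Expanding the squares gives

$$\Theta(\gamma)=A_1(\gamma)+\frac{(F^2-b^2)\tau_2^2}{4F},$$

so (6) yields $\Theta(\delta_0)=X_0(1+\delta_0^2)$. Since $\Theta(a/F)<Fh^2<X_0<X$, we have $\gamma<a/F$. Thus $\tau_1,\tau_2>0$, and **each of $y_1,y_2$ has a zero**.

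Next we estimate $y_1$. Place the time origin at one of its zeros, and put $r(t)=\int_0^t(1-\lambda_1)$. Integrating (18) forward from $0$ and backward from $T$ gives $y_1(t)\le\varphi(r(t))$, where

$$\varphi(r)=\min\big\{(F-a)r,\ \ cr+(F-b)t_-,\ \ (F+a)(T-\tau_1-r)\big\}.$$

On $[0,T-\tau_1]$, this is exactly the velocity of mass 1 during modes $-$, $2$, $+$ of the reference cycle. Because $\lambda_1y_1=0$,

$$\int_0^Ty_1\,dt=\int_0^Ty_1\dot r\,dt\le\int_0^{T-\tau_1}\varphi(r)\,dr=A_1(\gamma).$$

The same argument gives $\int_0^Ty_2\,dt\le A_2(\gamma)$. From $w_1+w_2\le y_1+y_2$ and $w_1\le y_1+w_2^-$, we obtain

$$X\le X_0(1+\gamma^2),\qquad X\le A_1(\gamma)+B.\tag{20}$$

The first inequality says that $\delta\le\gamma$. Then (19) gives $X_0(1+\delta^2)\le\Theta(\delta)$, and hence $\delta\le\delta_0$. Since $\chi\ge1$, the function $A_1$ decreases on $[0,1]$. The second inequality therefore gives $B\ge X-A_1(\delta)=2\chi\delta X_0$. This proves (17).

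#### STEP 3: Short periods and the excursion bound

We show that the same gait has $\delta\le\delta_T$. By (17), we may assume $\delta_T<\delta_0$, so that $E_{\delta_T}=L$. Put

$$M=(F+a)h(1+\delta_T),\qquad m=(F+a)h(1-\delta_T).$$

Then $M^2=e_0^2+\mu k^2m^2$. Also $kM\le m\le M$, because $\delta_T\le a/F$.

Consider the proper strokes modulo $T$. None is its own predecessor. Otherwise $Z$ would lie in the interiors of the translates of a single stroke, where $y_2-y_1$ has a fixed sign. One of $y_1,y_2$ would then never vanish, contrary to STEP 2.

Set $p_j=q_i$ if $\pi(i)=j$, and $p_j=0$ if there is no such $i$. Define

$$z_j=\frac{e_j-p_j}{1-k}.$$

By (14), $z_j\ge e_j$. The series $\sum q_j$ converges, since $q_j$ is at most $2F$ times the duration of stroke $j$. We may therefore rearrange (15) to get

$$\sum_jz_j\le\frac{2a\theta T}{1-k}=M+m,\qquad 8a\theta X\le\sum_j(e_j^2-p_j^2).\tag{21}$$

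Every $e_j$ is at most $M$. Indeed, if $e_j>M$, then (21) gives $e_i<m$ for all $i\ne j$. So $q_j\le km$ by (14), and (3) gives $e_j\le M$, a contradiction. Consequently

$$e_j^2-p_j^2=(1-k)z_j\big(2e_j-(1-k)z_j\big)\le(1-k)z_j\big(2\min(z_j,M)-(1-k)z_j\big).\tag{22}$$

In particular, each term is at most $(1-k^2)z_j^2$. There are two cases.

*Case 1: all $z_j\le M$.* Let $z$ be the largest of them. If $z\le m$, then $\sum z_j^2\le m(M+m)$. Otherwise $\sum z_j^2\le z^2+(M+m-z)^2$. Both bounds are at most $M^2+m^2$.

*Case 2: some $z_j=M+\xi$ with $0<\xi\le m$.* The remaining $z_i$ sum to at most $m-\xi$. By (22), the last sum in (21) is at most

$$(1-k)(M+\xi)\big(2M-(1-k)(M+\xi)\big)+(1-k^2)(m-\xi)^2,$$

which equals

$$(1-k^2)(M^2+m^2)+2(1-k)\,\xi\,\big[(kM-m)+k(\xi-m)\big].$$

The bracket is nonpositive.

In both cases,

$$8a\theta X\le(1-k^2)(M^2+m^2)=8a\theta X_0(1+\delta_T^2),$$

and so $\delta\le\delta_T$.

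#### STEP 4: Minimal costs

For $0\le\delta\le\delta_T$, the motion $H_\delta$ is admissible and has $B=2\chi\delta X_0$. Together with (9), (17) and STEP 3, this proves the velocity formula of Theorem 3 and the cost formula (11).

For the lower velocities, apply the construction of STEP 1 with a smaller excursion bound $L'$, where

$$0<L'\le L\min\{1,(T/T_*)^2\}.$$

The critical period for $L'$ is at most $T$. We obtain a simple gait of period $T$, cost $2a$ and velocity $\widehat V(T,L')$. This velocity is continuous and strictly increasing in $L'$, and it tends to zero with $L'$. At the upper end it equals $\theta FT/4$ if $T\le T_*$, and $\widehat V(T,L)$ if $T\ge T_*$. This completes the proofs of Theorems 2 and 3. ∎

**Corollary.** *If $F>b$ and $T<T_*$, no gait with $w_2(t)=w_1(t+T/2)$ is the fastest gait of period $T$. If $T\ge T_*$, one gait with $E=L$ is both strictly faster and strictly cheaper than every gait of period $T$ in the class of [1].*

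*Proof.* For a symmetric gait, we can choose $Z_2=Z_1+T/2$ in STEP 2, which gives $\gamma=0$. Then (20) rules out $X>X_0$, whereas $\delta_T>0$.

A gait of [1] is simple. During both its extension and its contraction, there is an interval on which one mass slides backward and the other forward. Thus $B>0$, and its cost exceeds $2a$. On those intervals $s<|\dot d|$, so both strokes satisfy $\int s\le L'$ for some $L'<L$. STEP 1 then gives $V\le\widehat V(T,L')<\widehat V(T,L)$. ∎

## IV. Numerical Examples

The following values are evaluated from the formulas above. Take the data of [1]: $a=0.1$, $b=1$, $F=5$ and $L=32.261$. Then

$$V_*\approx7.471,\qquad T_*\approx7.305,\qquad T_{**}\approx89.2 .$$

At the period $T=10$ used there, the fastest simple gait is $G(q,e)$ with $q\approx13.57$ and $e\approx14.39$. Its velocity is about $6.989$, and its cost is the minimum $0.2$. For comparison, Eqns (21) and (29) of [1] give $V\approx3.68$ for the gait simulated in that paper, whose initial velocity was not chosen for speed.

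The advantage of asymmetry is negligible for these data, but it grows when the two friction forces are close. For $a=1$, $b=1.1$ and $F=1.5$, Eqn (6) gives $\delta_0\approx0.305$. If the period is short enough that $E_{\delta_0}\le L$, the optimum is about $9\%$ faster than the best symmetric gait, while the cost rises from $2$ to about $3.25$. The gain factor $1+\delta_0^2$ is always below $2$. It tends to $2$ if first $b\downarrow a$ and then $F\downarrow a$.

## V. Conclusion

For two identical masses, the bounds on force and excursion impose the exact speed limit (4). The unique gait that reaches it holds one mass at the threshold of backward slip and exchanges the roles of the masses at full force. This gait also has minimal cost. For simple gaits of longer period, maximal speed and minimal cost remain compatible. For shorter periods and $F>b$ they conflict, and (11) gives the exact tradeoff.

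## VI. Discussion

The statements about gaits extend to $a<F<b$ after replacing $b$ by $F$. In that range a negative velocity increases at rate at least $b-F$, so a gait cannot slide backward, and the static friction never exceeds $F$. Conversely, the optimal gaits constructed for $b=F$ have no backward slip, so they remain valid for larger $b$.

Several questions are not settled here. For $T>T_*$, gaits with several extensions per period obey Theorem 1, but we determine their exact optimum only when $T$ is a multiple of $T_*$. We impose $E\le L$, whereas [1] requires the bound to be reached. Our bounds cover that version too, and they are sharp for it whenever the optimal gait above has $E=L$, in particular in Theorems 1 and 2 at maximal velocity. As in [1], $W$ is the net work, so energy absorbed during braking is credited. Finally, the reduction to strokes uses the equality of the two masses, and unequal masses require a further argument.
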